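# A Square-Root Law for Rotation-Based Left-Stochastic Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case error of the rotation algorithm of Arora, Gupta, Kapila and Fazel for the left-stochastic decomposition (LSD) of a similarity matrix into $k$ clusters, granting it an exact search over rotations. If the scaled input has an LSD with relative Frobenius error $\delta\le k^{-1/2}$, the algorithm's worst-case relative error is $\Theta(k^{1/4}\sqrt\delta)$. When $\delta\to0$ and $\delta\sqrt k\to\infty$, its cluster probabilities can lose all information about two groups that the optimal LSD separates. For $k\ge3$, a square-root loss remains if its final projection is replaced by any fixed continuous retraction onto the simplex. A data-dependent projection, again with an exact search over rotations, comes within a factor 9 of the optimum.

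## 1. Introduction

We prove sharp lower bounds for clustering by rotating and rounding a spectral factor. Arora et al. (2011) model a similarity matrix as $P^TP$, where each column of $P$ holds the cluster probabilities of one sample. Their algorithm factors the matrix using its top $k$ eigenvectors, rotates the factor, and projects it onto the probability simplex. The search over rotations is the visibly hard step. We show that even when it is solved exactly, the other steps can turn an error $\delta$ into an error of order $k^{1/4}\sqrt\delta$.

Section 1.1 reviews related work, Section 1.2 recalls the algorithm, and Section 1.3 discusses its published error bound. Section 2 states our results. Section 3 gives a rounding step that avoids the loss, and Section 4 describes the worst-case inputs.

### 1.1. Related Work in Matrix Factorization

Rotating a spectral factor toward a feasible set is a common strategy. It is used in multiclass spectral clustering (Yu & Shi, 2003), in symmetric nonnegative matrix factorization (NMF) (Huang et al., 2014), and in the exterior method for NMF (Lu et al., 2026). Arora et al. (2013) develop it further for the LSD. We know of no earlier worst-case comparison of the LSD rotation algorithm with the optimum of its objective.

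For $k$-means, projecting the data onto the top $k$ singular vectors costs only a factor 2 (Drineas et al., 2004). For NMF of rank $r$, S. Arora et al. (2012) obtain relative error $O(r^{1/4}\sqrt\delta)$ when error $\delta$ is achievable. That rate has the same form as ours, but it is an upper bound for a different problem and algorithm. Exact optimization is NP-hard for NMF and symmetric NMF already in rank two (Vandaele, 2026). Our lower bounds use no complexity assumption.

Our upper bounds rely on known inequalities for Procrustes alignment (Tu et al., 2016; Bhojanapalli et al., 2016; Ge et al., 2017), recalled as Lemma 1.

### 1.2. The Rotation Algorithm

Write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Let $H=\{x\in\mathbb R^k:1_k^Tx=1\}$, let $\Delta\subset H$ be the probability simplex, and let $u=1_k/k$. Let $\lfloor\cdot\rfloor$ denote Euclidean projection onto $\Delta$, applied to each column of a matrix. Let $J$ be the all-ones $n\times n$ matrix, and let $\mathcal O$ be the group of orthogonal matrices that fix $u$.

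The input is a symmetric $K\in\mathbb R^{n\times n}$ whose top eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ are positive. Let $M=\Lambda_{1:k}^{1/2}V_{1:k}^T$ be the corresponding $k\times n$ spectral factor, and let $m=(MM^T)^{-1}M1_n$. The algorithm has four steps.

1. Multiply $K$ by $c=\|m\|^2/k$. Afterward $\|m\|^2=k$.
2. Project the columns of $M$ orthogonally onto $\{x:m^Tx=1\}$.
3. Rotate $m$ to $1_k$. This gives a matrix $Q$ with columns in $H$.
4. Put $\hat K_R=\lfloor RQ\rfloor^T\lfloor RQ\rfloor$, and output $\lfloor RQ\rfloor$ for an $R\in\mathcal O$ that minimizes $\|K-\hat K_R\|$.

Including reflections in $\mathcal O$ changes nothing, since two cluster labels can be swapped.

**Normalized:** We call $K$ normalized if $c=1$. The LSD objective is defined after Step 1, so we measure all errors on normalized matrices. Set
$$\mathrm{OPT}(K)=\min_{P\ge0,\;P^T1_k=1_n}\|K-P^TP\|,\qquad \mathrm{ALG}(K)=\min_{R\in\mathcal O}\|K-\hat K_R\|.\tag{1}$$
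As in Arora et al. (2011), $K$ is *LSDable* if $\mathrm{OPT}(K)=0$.

**Worst-case error:** Let $\mathcal E_k(\delta)$ be the supremum of $\mathrm{ALG}(K)/\|K\|$ over normalized $K$, of any size, with $\mathrm{OPT}(K)\le\delta\|K\|$.

### 1.3. Related Error Bounds

Suppose $K_0=P^TP$ is LSDable and $\|K-K_0\|\le\epsilon$. Theorem 3 of Arora et al. (2011) gives two bounds for an exact minimizer $\hat P$ of the objective for $K$. The first is $\|K_0-\hat P^T\hat P\|\le2\epsilon$. The second bounds the distance from $\hat P$ to $P$, up to an orthogonal map, when $\epsilon=o(\lambda_k)$. Their Section 5 asserts that the theorem carries over to the rotation algorithm.

We show that the first bound does not carry over with any constant in place of 2, even when $\epsilon=o(\lambda_k)$. The second does carry over for normalized inputs.

## 2. Theoretical Results

All proofs are in the supplemental material that follows the references. Throughout, $c_0>0$ is an absolute constant. Our first result gives the worst-case error in both parameters.

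**Theorem 1 (Square-Root Law)** *For every $k\ge2$ and $0<\delta\le k^{-1/2}$,*
$$c_0\,k^{1/4}\sqrt\delta\;\le\;\mathcal E_k(\delta)\;\le\;28\,k^{1/4}\sqrt\delta .$$

In particular, the approximation ratio is unbounded for every $k\ge2$. When the noise is below the $k$th eigenvalue, the ratio is governed by the condition number.

**Theorem 2 (Error Under Small Perturbations)** *Let $k\ge2$.*

*(a) If $K$ is normalized and $\mathrm{OPT}(K)\le\lambda_k$, then $\mathrm{ALG}(K)\le43\sqrt{\lambda_1/\lambda_k}\;\mathrm{OPT}(K)$. If a left-stochastic $P$ has $\|K-P^TP\|\le\epsilon\le\lambda_k/2$, then the output $\hat P$ satisfies $\|\hat P-OP\|\le70\,\epsilon\sqrt{\lambda_1}/\lambda_k$ for some orthogonal $O$.*

*(b) Let $\kappa\ge3\cdot10^4k^2$ and $\eta>0$. There are normalized positive semidefinite matrices $K_0,K$ of rank $k$, with $K_0$ LSDable, such that $\lambda_1/\lambda_k\le\kappa$ and $0<\epsilon=\|K-K_0\|\le\eta\lambda_k$, and for every $R\in\mathcal O$,*
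$$\min\{\|K-\hat K_R\|,\ \|K_0-\hat K_R\|\}\ge c_0\sqrt\kappa\,\epsilon .$$

By Theorem 1, the relative error vanishes whenever $\delta\sqrt k\to0$. The next result describes the other side of this threshold.

Suppose the samples form two equal groups, and let $a,b\in\Delta$ be the average columns of a cluster probability matrix over the two groups. Define its *overlap* as $\Omega=\sum_i\min(a_i,b_i)$. Draw a random sample and then a label from its cluster probabilities. The best guess of the group from that label is wrong with probability $\Omega/2$.

**Theorem 3 (Breakdown)** *Suppose $\delta_k\to0$ and $\delta_k\sqrt k\to\infty$ as $k\to\infty$. For all large $k$ there is a normalized $K$, on two equal groups of samples, such that $\mathrm{OPT}(K)\le\delta_k\|K\|$ and:*

*(a) every optimal $P$ in (1) has overlap at most $6\delta_k$;*

*(b) uniformly over $R\in\mathcal O$, the matrix $\lfloor RQ\rfloor$ has overlap $1-o(1)$, and $\|K-\hat K_R\|\ge(\frac12-o(1))\|K\|$.*

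One might try another way of rounding, such as deleting negative entries and renormalizing. Call $\Psi:H\to\Delta$ a *rounding rule* if it is continuous and fixes every point of $\Delta$. Let $\mathcal E_\Psi(\delta)$ be the worst-case error when $\Psi$ replaces $\lfloor\cdot\rfloor$ in Step 4.

**Theorem 4 (No Fixed Rounding Rule Suffices)** *For every $k\ge3$ and every rounding rule $\Psi$, there is $c_\Psi>0$ such that $\mathcal E_\Psi(\delta)\ge c_\Psi\sqrt\delta$ for all sufficiently small $\delta$.*

The loss disappears once the rounding is allowed to depend on the data.

**Theorem 5 (Adaptive Rounding)** *For every symmetric $K$ and $k\ge2$, the left-stochastic matrices $P_R$ of Section 3 satisfy $\|K-P_R^TP_R\|\le9\,\mathrm{OPT}(K)$ for some $R\in\mathcal O$.*

## 3. Computing an Approximate LSD of K

Moving a sample in a direction where the data vary little hardly changes its similarities. Euclidean projection ignores this, and may return a sample to the simplex along a direction where the data vary a great deal. The following steps charge each direction at its proper cost.

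**Step 1:** Find $X\in\mathbb R^{k\times n}$, with columns orthogonal to $1_k$, such that $X^TX$ is a best positive semidefinite approximation of rank at most $k-1$ to $K-J/k$. This takes one eigendecomposition.

**Step 2:** For $R\in\mathcal O$, let $P_R$ be a left-stochastic minimizer of
$$\Phi_R(P)=2\|(RX)^TE\|^2+\|E^TE\|^2,\qquad E=P-u1_n^T-RX .$$

**Step 3:** Search over $R\in\mathcal O$ for the smallest $\|K-P_R^TP_R\|$.

Step 2 is a convex problem, because $\|E^TE\|^2$ is the fourth power of the Schatten 4-norm of $E$. The gradient of $\Phi_R$ is $4(RXX^TR^T+EE^T)E$. So at the optimum each sample is projected onto $\Delta$ in the seminorm defined by $RXX^TR^T+EE^T$. Step 3 is a nonconvex search over the same group as before, and we claim no running time for it.

## 4. Worst-Case Examples

Suppose $K=Q^TQ$, where $Q$ has rank $k$ and its columns lie in $H$. Then $M=OQ$ for an orthogonal $O$, and $m=O1_k$. Hence $K$ is normalized, and Steps 1–3 of the rotation algorithm recover $Q$ up to an element of $\mathcal O$. The examples in Sections 4.1 and 4.3 have this form, so their error comes entirely from rounding.

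### 4.1. Two Groups, for $k\ge3$

Split the clusters into sets $A$ and $B$ of sizes $k_1\le k_2\le k_1+1$. Let $a_0$ and $b_0$ be the uniform distributions on $A$ and $B$. With $\theta=k_1/k\in[\frac13,\frac12]$, we have $u=\theta a_0+(1-\theta)b_0$.

Let $V$ be the space of vectors that sum to zero on both $A$ and $B$. It has dimension $d=k-2$. Let $\xi^*$ be uniform on the sphere of radius $\sqrt d$ in $V$. Take a finite list of points on this sphere whose uniform element $\xi$ has two properties:

- Its law is invariant under signed permutations of an orthonormal basis of $V$.
- It can be coupled with $\xi^*$ so that $\mathbb E\|\xi-\xi^*\|\le1/4$.

Symmetrizing a large random sample gives such a list. Write $\xi_A,\xi_B$ for the parts of $\xi$ supported on $A$ and $B$.

Fix $0<\rho\le k^{-3/2}/100$ and $\sigma>0$ with $\rho+\sigma\le k^{-3/4}$. Each $\xi$ in the list gives one sample in each of two groups:
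$$p=a_0+\rho\xi_A\ \ \text{(group 1)},\qquad p=b_0+\rho\xi_B\ \ \text{(group 2)},\qquad q=p+\sigma\xi .$$
Each $p$ lies in $\Delta$, since $\rho\|\xi\|\le1/k$. Let $K_0$ be the Gram matrix of the vectors $p$, and $K$ that of the vectors $q$.

The noise $\sigma\xi$ is orthogonal to $a_0$ and $b_0$, so it changes the similarities only to second order in $\rho$ and $\sigma$. Projection turns it into a first-order transfer of probability between $A$ and $B$. The main work is to show that no rotation prevents such a transfer.

### 4.2. Four Samples, for $k=2$

Take $f,g\in\{\pm1\}^4$ orthogonal to each other and to $1_4$. For $0<\sigma\le\rho\le1/10$, put
$$h=\frac{1_4+\sigma f}{1+\sigma^2},\qquad z=\frac h2+\rho g,\qquad K=\frac{hh^T+zz^T}{2}.$$
Here the loss occurs in the hyperplane projection of Step 2.

### 4.3. A Rigid Section, for an Arbitrary Rounding Rule

Let $t_i\in H$ have $i$th coordinate $-1/(6k)$ and all other coordinates equal. The displacements $d_i=\Psi(t_i)-t_i$ are nonzero. For $s\in(\frac23,1)$ define the following vectors, padded with zeros:
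$$o=\tfrac13(1,1,1),\qquad v=(1,-s,s-1),\qquad z=(2s-1,\,2-s,\,-1-s).$$
They are mutually orthogonal, and distinct values of $s$ give nonparallel $z$. Fix $s$ so that $z$ is not parallel to any coordinate permutation of any $d_i$.

Let $F_0=\{o-v/3,\ o+v/(3s),\ e_4,\dots,e_k\}\subset\Delta$, where the $e_i$ are the standard basis vectors. This set spans $z^\perp$. Let $F$ consist of $F_0$ and the shrunken points $u+(x-u)/k$ for $x\in F_0$.

The columns of $Q$ are $\ell$ copies of each point of $F$, together with $t_1$ and its mirror image $t_1'$ in $z^\perp$. Since $t_1\notin z^\perp$, the matrix $Q$ has rank $k$. Put $K=Q^TQ$.

## 5. Discussion

Our lower bounds hold for every rotation, so a better optimizer for Step 4 cannot remove them. For $k\ge3$, Theorem 4 shows that no fixed continuous rounding rule removes the square root either. A projection in a data-dependent metric does remove it.

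The examples are ill-conditioned, and Theorem 2(a) shows that this is necessary for small perturbations. Our results concern the objective and the cluster probabilities, and we make no claim about the hard labels obtained from the largest probability. We have not optimized the constants or the number of samples. We leave open whether some fixed rounding rule improves the factor $k^{1/4}$, and what the corresponding law is for rotation into the nonnegative orthant.

## Supplemental Material

Write $t^+=\max(t,0)$, $t^-=\max(-t,0)$ and $x(S)=\sum_{i\in S}x_i$. We use the standard formula $\lfloor x\rfloor_i=(x_i-\tau)^+$, where the threshold $\tau$ makes the coordinates sum to one.

### A. Procrustes Alignment

The following lemma is known (see Section 1.1). We include its short proof.

**Lemma 1** *Let $X,Y\in\mathbb R^{r\times n}$ and $D=\|X^TX-Y^TY\|$. For some orthogonal $O$, the matrix $E=Y-OX$ satisfies*
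$$\|(OX)^TE\|^2\le\tfrac54D^2,\qquad\|E^TE\|^2\le2D^2 .$$
*Consequently $\|E\|^2\le\sqrt{2r}\,D$ and $\lambda_{\min}(XX^T)\|E\|^2\le\frac54D^2$.*

*Proof.* By the polar decomposition, we can replace $X$ by $OX$ so that $YX^T$ is symmetric positive semidefinite. Put $U=XX^T$, $Z=EX^T$ and $N=EE^T$. Then $Z$ is symmetric and $\langle U+Z,N\rangle\ge0$. Expanding $D^2=\|X^TE+E^TX+E^TE\|^2$ gives
$$\begin{aligned}D^2&=2\langle U,N\rangle+2\|Z\|^2+4\langle Z,N\rangle+\|N\|^2\\&=2\langle U+Z,N\rangle+2\|Z+N/2\|^2+\tfrac12\|N\|^2\\&=(2\sqrt2-2)\langle U,N\rangle+(4-2\sqrt2)\langle U+Z,N\rangle+\|\sqrt2Z+N\|^2 .\end{aligned}$$
The first two bounds follow because $\langle U,N\rangle=\|X^TE\|^2$ and $\|N\|=\|E^TE\|$. For the last two, use $\operatorname{tr}N\le\sqrt r\|N\|$ and $\langle U,N\rangle\ge\lambda_{\min}(U)\operatorname{tr}N$. ∎

### B. Upper Bounds in Theorems 1 and 2

Let $P$ be optimal in (1). Put $\epsilon_*=\mathrm{OPT}(K)$, and define $\omega\ge0$ by
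$$\omega^2=\min\{3\sqrt k\,\epsilon_*,\ 5\epsilon_*^2/\lambda_k\}.$$
The matrix $M^TM$ is a best positive semidefinite approximation of rank at most $k$ to $K$. Hence $\|K-M^TM\|\le\epsilon_*$ and $\|M^TM-P^TP\|\le2\epsilon_*$.

Rotate $M$ so that $m=1_k$. Let $\Pi$ be the orthogonal projector onto the row space of $M$, and put $h=M^T1_k=\Pi1_n$. With $C=I-1_k1_k^T/k$,
$$Q=u1_n^T+CM,\qquad M=uh^T+CM,\qquad P=u1_n^T+CP .$$

Lemma 1 gives $\|P-OM\|\le\omega$ for some orthogonal $O$. Since $M(I-\Pi)=0$, it follows that $\|P(I-\Pi)\|\le\omega$. As $1_n-h=(I-\Pi)P^T1_k$, we obtain
$$\|Q-M\|=\|1_n-h\|/\sqrt k\le\omega .$$

The matrix $O$ need not fix $u$, so we align a second time. The terms $hh^T/k$ cancel in
$$(CP\Pi)^T(CP\Pi)-(CM)^T(CM)=\Pi(P^TP-M^TM)\Pi ,$$
and the right side has norm at most $2\epsilon_*$. On $1_k^\perp$, the matrix $CMM^TC$ has least eigenvalue at least $\lambda_k$. Lemma 1, applied inside $1_k^\perp$, therefore gives $R\in\mathcal O$ with $\|CP\Pi-RCM\|\le\omega$. Thus
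$$\|P-RQ\|^2=\|CP\Pi-RCM\|^2+\|CP(I-\Pi)\|^2\le2\omega^2 .$$

The columns of $P$ lie in $\Delta$, so $\|\lfloor RQ\rfloor-RQ\|\le\sqrt2\,\omega$. Hence $\|\lfloor RQ\rfloor-RM\|\le(1+\sqrt2)\omega$. Since $M$ has operator norm $\sqrt{\lambda_1}$,
$$\mathrm{ALG}(K)\le\epsilon_*+5\sqrt{\lambda_1}\,\omega+6\omega^2.\tag{2}$$

If $\epsilon_*\le\delta\|K\|$ and $\delta\le k^{-1/2}$, then (2) and $\lambda_1\le\|K\|$ give
$$\mathrm{ALG}(K)/\|K\|\le\delta+5\sqrt3\,k^{1/4}\sqrt\delta+18\sqrt k\,\delta\le28k^{1/4}\sqrt\delta .$$
If $\epsilon_*\le\lambda_k$, then (2) gives $\mathrm{ALG}(K)\le(31+5\sqrt5\sqrt{\lambda_1/\lambda_k})\,\epsilon_*\le43\sqrt{\lambda_1/\lambda_k}\,\epsilon_*$.

Finally, let $P$ be as in the second claim of Theorem 2(a). Then $\|P^TP-\hat P^T\hat P\|\le44\sqrt{\lambda_1/\lambda_k}\,\epsilon$, and Weyl's inequality gives $\lambda_{\min}(PP^T)\ge\lambda_k/2$. Lemma 1 now gives the claim, since $44\sqrt{5/2}<70$. ∎

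### C. Lower Bounds in Theorems 1 and 2 for $k\ge3$

We use the example of Section 4.1. The vector $\xi$ is symmetric and has identity covariance on $V$. Comparison with a Gaussian gives $\mathbb E|\langle\xi^*,v\rangle|\ge\sqrt{2/\pi}\,\|v\|$ for $v\in V$, and hence
$$\mathbb E|\langle\xi,v\rangle|\ge\|v\|/2\qquad(v\in V).\tag{3}$$

The nonzero eigenvalues of $K/n$ are those of $\mathbb E\,qq^T$. They are
$$\frac1{2k_1},\qquad\frac1{2k_2},\qquad\frac{(\rho+\sigma)^2+\sigma^2}2\ \ (d\text{ times}).\tag{4}$$
For $K_0$, set $\sigma=0$. So both matrices have rank $k$ and are normalized, and $K_0$ is LSDable.

Within each of the four blocks, an entry of $K-K_0$ has the form $\xi^TW\xi'$, where $W$ acts on $V$ and has operator norm at most $2\rho\sigma+\sigma^2$. The mean square of these entries is $\|W\|^2$. Together with (4), this gives
$$\|K-K_0\|\le n\sqrt k\,\sigma(2\rho+\sigma),\qquad\sqrt2\,n/k\le\|K\|\le2n/k.\tag{5}$$

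**Lemma 2 (Overlap Forces Error)** *If a left-stochastic $\hat P$ has overlap $\Omega$, then both $\|K-\hat P^T\hat P\|$ and $\|K_0-\hat P^T\hat P\|$ are at least $n\Omega/(8k)$.*

*Proof.* Let $\beta$ be $2/n$ times either norm. The block averages of $K$ and of $K_0$ are $\|a_0\|^2$, $0$ and $\|b_0\|^2$. Those of $\hat P^T\hat P$ are $\|a\|^2$, $\langle a,b\rangle$ and $\|b\|^2$. By Cauchy–Schwarz, corresponding averages differ by at most $\beta$. In particular $\langle a,b\rangle\le\beta$. For $w=\theta a+(1-\theta)b-u$ we also get
$$\|w\|^2=\|\theta a+(1-\theta)b\|^2-\|\theta a_0+(1-\theta)b_0\|^2\le\beta .$$
If $w_i\ge-1/(2k)$, then $\max(a_i,b_i)\ge1/(2k)$, so $\min(a_i,b_i)\le2ka_ib_i$. Otherwise $\min(a_i,b_i)\le1/(2k)\le2kw_i^2$. Summing over $i$ gives $\Omega\le4k\beta$. ∎

**Lemma 3 (Every Rotation Creates Overlap)** *If $s=k\sigma\le1/100$, then $\lfloor RQ\rfloor$ has overlap at least $s/120$ for every $R\in\mathcal O$.*

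*Proof.* Put $z=R(a_0-b_0)$. Rotated random samples from the two groups have the form
$$x=u+(1-\theta)z+X,\qquad y=u-\theta z+Y,$$
where $X=R(\rho\xi_A+\sigma\xi)$ and $Y=R(\rho\xi_B+\sigma\xi)$. Both $X$ and $Y$ are symmetric and have norm at most $1/(50\sqrt k)$.

Let $S=\{i:a_i>b_i\}$ and let $T$ be its complement, so that $\Omega=a(T)+b(S)$. Put
$$\gamma=1-z(S)=\mathbb Ex(T)+\mathbb Ey(S).$$
Since $z\perp1_k$ and $\|z\|^2=k/(k_1k_2)$, every set $S'$ satisfies
$$z(S')\le\sqrt{\frac{|S'|\,(k-|S'|)}{k_1k_2}}\le1.\tag{6}$$
In particular $\sum_iz_i^+\le1$, and so
$$\sum_{i\in S}z_i^-+\sum_{i\in T}z_i^+=\sum_iz_i^+-z(S)\le\gamma.\tag{7}$$

*Accounting for the projection.* The threshold $\tau_x$ of $x\in H$ is nonnegative, and $\lfloor x\rfloor_i=x_i+x_i^--\min(x_i^+,\tau_x)$. Summing over all $i$ shows that $\tau_x\ge\frac1k\sum_ix_i^-$. Summing over $S$ shows that
$$\lfloor x\rfloor(T)=x(T)-\sum_{i\in S}x_i^-+L_x,\qquad L_x=\sum_{i\in S}\min(x_i^+,\tau_x).$$
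The same identity holds for $y$ with $S$ and $T$ exchanged, and it defines $L_y$.

Using $\rho\|\xi\|\le1/(2k)$ and $(t-\frac1{2k})^+\le kt^2/2$, we have
$$x_i^-\le\tfrac23z_i^-+\tfrac k2\sigma^2(R\xi)_i^2,\qquad y_i^-\le\tfrac23z_i^++\tfrac k2\sigma^2(R\xi)_i^2 .$$
Taking expectations and applying (7) gives
$$\Omega\ge\frac\gamma3-\frac{s^2}2+\mathbb EL_x+\mathbb EL_y.\tag{8}$$
If $\gamma\ge1/100$, this proves the lemma. Assume from now on that $\gamma<1/100$.

*Many coordinates give up mass.* By (6) and $k_1k_2\ge2k^2/9$, both $S$ and $T$ have at least $0.21k$ elements. By (7), at most $0.03k$ indices in $S$ have $z_i^->3/(8k)$. At most $16k^2\|X\|^2\le0.01k$ indices have $|X_i|>1/(4k)$. Hence at least $k/6$ indices in $S$ have $x_i\ge1/(2k)$. With $\nu_x=\sum_{i\in T}x_i^-$, this yields
$$L_x\ge\tfrac16\min(\tfrac12,\nu_x).$$
Since $\|X\|_1\le1/50$, the quantity $\nu_x$ varies by at most $0.04$ over the samples. So it is either always at most $1/2$ or always at least $0.46$. In both cases
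$$\mathbb EL_x\ge\tfrac16\min(0.46,\mathbb E\nu_x).\tag{9}$$
The same bound holds for $L_y$ and $\nu_y=\sum_{i\in S}y_i^-$.

*Negative mass is unavoidable.* Let $v_i$ be the projection of $R^Te_i$ onto $V$. The map $\xi\mapsto\rho\xi_A+\sigma\xi$ is symmetric on $V$, with eigenvalues at least $\sigma$. By the symmetry of $X$ and (3),
$$\mathbb E|x_i|\ge\mathbb E|X_i|\ge\sigma\|v_i\|/2,$$
and likewise for $y_i$. Also $\sum_i\|v_i\|\ge\sum_i\|v_i\|^2=k-2\ge k/3$. Since $t^-=(|t|-t)/2$,
$$\mathbb E\nu_x+\mathbb E\nu_y\ge\frac s{12}-\frac\gamma2 .$$
By (9), $\mathbb EL_x+\mathbb EL_y\ge s/72-\gamma/12$. Now (8) gives $\Omega\ge s/72-s^2/2\ge s/120$. ∎

Lemmas 2 and 3 show that, for $k\sigma\le1/100$ and every $R\in\mathcal O$,
$$\min\{\|K-\hat K_R\|,\|K_0-\hat K_R\|\}\ge n\sigma/1000.\tag{10}$$

For Theorem 1, take $\sigma=k^{-3/4}\sqrt\delta/100$ and $\rho=\min(\sigma,k^{-3/2}/100)$. By (5), $\mathrm{OPT}(K)\le3n\sqrt k\,\sigma^2\le\delta\|K\|$. By (5) and (10), $\mathrm{ALG}(K)/\|K\|\ge k\sigma/2000$, which is a constant multiple of $k^{1/4}\sqrt\delta$.

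For Theorem 2(b), take $\rho=\sqrt{3/(k\kappa)}$ and $\sigma\le\rho$. By (4), $\lambda_1\le3n/(2k)$ and $\lambda_k\ge n\rho^2/2$, so $\lambda_1/\lambda_k\le\kappa$. By (5), $\epsilon\le3\sqrt3\,n\sigma/\sqrt\kappa$. Thus the right side of (10) is at least $\sqrt\kappa\,\epsilon/5200$, and $\epsilon/\lambda_k\to0$ as $\sigma\to0$. ∎

### D. Lower Bounds in Theorems 1 and 2 for $k=2$

Use the example of Section 4.2, and put $r=h-1_4$. The vectors $h,g,r$ are mutually orthogonal, with $\|h\|^2=4/(1+\sigma^2)$ and $\|r\|=\sigma\|h\|$.

Up to an orthogonal map, $M$ has rows $(h\pm z)^T/2$. The projection of $1_4$ onto its row space is $h=M^T1_2$. Hence $m=1_2$ and $K$ is normalized. The matrix $Q$ has rows $(1_4\pm z)^T/2$ and is already left-stochastic. Since $\mathcal O$ consists of the two permutations, $\hat K_R=(J+zz^T)/2$. Therefore
$$\|K-\hat K_R\|=\tfrac12\|hr^T+rh^T-rr^T\|\ge\|h\|\|r\|/\sqrt2\ge2.8\,\sigma .$$

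The vector $x=z+2r$ lies in $[-1,1]^4$ and is not constant. So $K_0=(J+xx^T)/2$ is normalized and LSDable of rank two, and
$$\|K_0-K\|=\|\rho(gr^T+rg^T)+\tfrac52rr^T\|\le16\rho\sigma .$$
It follows that $\|K_0-\hat K_R\|\ge\sigma$.

Finally, $2.4\le\operatorname{tr}K\le2.6$ and $\lambda_1\lambda_2=\rho^2\|h\|^2$. These give $1\le\|K\|\le2.6$, $\lambda_2\ge\rho^2$ and $\lambda_1/\lambda_2\le2/\rho^2$. For Theorem 1, take $\rho=\sigma=\sqrt\delta/10$. For Theorem 2(b), take $\rho=\sqrt{2/\kappa}$ and let $\sigma\to0$. ∎

### E. Proof of Theorem 3

Use Section 4.1 with $\sigma=k^{-3/4}\sqrt{\delta_k}/2$ and $\rho=k^{-3/2}/100$. Then $k\sigma\to\infty$, and $\rho\le\sigma$ for large $k$. By (5), $\mathrm{OPT}(K)\le3n\delta_k/(4k)\le\delta_k\|K\|$. Lemma 2 gives part (a).

For part (b), fix $R$. Let $G$ be a standard Gaussian vector in $\mathbb R^k$, and let $G'$ be its projection onto $RV$. We may couple so that $R\xi^*=\sqrt d\,G'/\|G'\|$. Then
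$$\mathbb E\|R\xi-G\|\le\tfrac14+\mathbb E\big|\|G'\|-\sqrt d\big|+\mathbb E\|G-G'\|\le\tfrac14+2\sqrt2 .$$
So a rotated sample from either group can be written as $x=\sigma G+w$, where $\mathbb E\|w\|\le3/\sqrt k$ for large $k$.

Let $\tau$ be the threshold of $\sigma G$, and put
$$D=\sum_i\big|(x_i-\tau)^+-(\sigma G_i-\tau)^+\big| .$$
One of the vectors $\lfloor x\rfloor$ and $(x-\tau1_k)^+$ dominates the other coordinatewise, and their sums differ by at most $D$. Hence $\|\lfloor x\rfloor-\lfloor\sigma G\rfloor\|_1\le2D$.

Fix $L>1$ and put $p_L=\Pr(G_1>L)$. By the law of large numbers and Markov's inequality, the following hold together with probability at least $1-1/L-o(1)$:

- $\sigma\sum_i(G_i-2L)^+>1$, and therefore $\tau>2L\sigma$;
- at most $2kp_L$ coordinates of $G$ exceed $L$;
- $\|w\|\le3L/\sqrt k$.

On this event, coordinate $i$ contributes at most $|w_i|$ to $D$, and it contributes only if $G_i>L$ or $|w_i|>L\sigma$. Thus
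$$D\le\sqrt{2kp_L}\,\|w\|+\frac{\|w\|^2}{L\sigma}\le3L\sqrt{2p_L}+\frac{9L}{k\sigma}.$$
Off the event, the $\ell_1$ distance between the two projections is at most 2. Letting $k\to\infty$ and then $L\to\infty$ shows that $\mathbb E\|\lfloor x\rfloor-\lfloor\sigma G\rfloor\|_1\to0$, uniformly in $R$.

By symmetry $\mathbb E\lfloor\sigma G\rfloor=u$. Hence $\|a-u\|_1$ and $\|b-u\|_1$ tend to zero, and $\Omega=1-\frac12\|a-b\|_1\to1$.

The entries between the two groups make up half of the matrix. They average zero in $K$, and $\langle a,b\rangle\ge\Omega^2/k$ in $\hat K_R$. So $\|K-\hat K_R\|\ge(1-o(1))\,n/(\sqrt2k)$. By (4), $\|K\|=(\sqrt2+o(1))\,n/k$, which completes the proof. ∎

### F. Proof of Theorem 4

Use the example of Section 4.3. We first show that $F$ is rigid.

*Claim.* Suppose $R\in\mathcal O$ satisfies $\langle\Psi(Rx),\Psi(Rx')\rangle=\langle x,x'\rangle$ for all $x,x'\in F$. Then $R$ agrees with a permutation matrix on $z^\perp$.

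Take $x\in F_0$ and its shrunken copy $x'$. The point $Rx'$ is within distance $1/k$ of $u$, so it lies in $\Delta$ and is fixed by $\Psi$. Subtracting $u$ from two points of $H$ lowers their inner product by $1/k$. The hypothesis therefore gives
$$\langle\Psi(Rx)-u,\,Rx-u\rangle=\|x-u\|^2=\|\Psi(Rx)-u\|^2 .$$
Hence $\Psi(Rx)=Rx$, and $RF_0\subset\Delta$.

The only unit vectors in $\Delta$ are its vertices. After composing $R$ with a permutation, we may assume that it fixes $e_4,\dots,e_k$, and hence $o$. The conditions $o-Rv/3\ge0$ and $o+Rv/(3s)\ge0$ place $Rv$ in the polygon
$$\{w\in\mathbb R^3:\ w_1+w_2+w_3=0,\ -s\le w_i\le1\}.$$
Its vertices are exactly the permutations of $v$. Since $\|Rv\|=\|v\|$, strict convexity forces $Rv$ to be a vertex. This proves the claim.

Now let $\ell\to\infty$, so that $\|K\|=\Theta(\ell)$. The point $t_1+z/(6kz_1)$ lies in $\Delta$, because $z_1\ge1/3$ and $|z_i|\le2$. Replacing both $t_1$ and $t_1'$ by this point moves them along $z$, which is orthogonal to $F$. Only four entries of $K$ change, so $\mathrm{OPT}(K)=O(1)$.

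We show that the algorithm with rule $\Psi$ has error at least a positive constant times $\sqrt\ell$ for all large $\ell$. Otherwise, along a subsequence, the error is $o(\sqrt\ell)$ and the chosen matrices converge to some $R\in\mathcal O$. Every entry of $K$ that involves a point of $F$ is repeated at least $\ell$ times. By continuity of $\Psi$, all such entries are reproduced exactly at $R$.

By the claim, $R$ agrees with a permutation $\pi$ on $z^\perp$, and so $Rz=\pm\pi z$. In either case $R$ sends one of $t_1,t_1'$ to $\pi t_1=t_j$, for some $j$. Exactness of that sample's similarities gives $\langle d_j,\pi x\rangle=0$ for all $x\in F$. So $d_j$ is parallel to $\pi z$, contrary to the choice of $s$.

The relative error is therefore at least a constant times $\ell^{-1/2}$, while $\mathrm{OPT}(K)/\|K\|=O(1/\ell)$. Taking $\ell$ to be a large constant multiple of $1/\delta$, rounded up, proves the theorem. ∎

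### G. Proof of Theorem 5

Let $P$ be optimal, and put $\epsilon_*=\mathrm{OPT}(K)$ and $Y=P-u1_n^T$. Then $P^TP=J/k+Y^TY$, and $Y$ has rank at most $k-1$. By the choice of $X$,
$$\|K-J/k-X^TX\|\le\epsilon_*,\qquad D=\|X^TX-Y^TY\|\le2\epsilon_* .$$
Lemma 1, applied inside $1_k^\perp$, gives $R\in\mathcal O$ with
$$\Phi_R(P_R)\le\Phi_R(P)\le\tfrac92D^2\le18\epsilon_*^2 .$$
For $E=P_R-u1_n^T-RX$, Cauchy–Schwarz now gives
$$\|P_R^TP_R-J/k-X^TX\|\le2\|(RX)^TE\|+\|E^TE\|\le\sqrt{3\Phi_R(P_R)}\le\sqrt{54}\,\epsilon_* .$$
Hence $\|K-P_R^TP_R\|\le(1+\sqrt{54})\,\epsilon_*\le9\epsilon_*$. ∎
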